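# Drifting Contexts in Adversarial Linear Contextual Bandits: Minimax Regret and a Phase Transition at Brownian Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear contextual bandits with oblivious adversarial losses when the contexts are drawn from unknown distributions $P_1,\dots,P_T$ that drift over time. The existing guarantee pays for the cumulative distance to one reference distribution, so it is vacuous even for a slow and steady drift. We show that the regret is governed instead by the *quadratic variation* $\Gamma$ of the path $t\mapsto P_t$ in Hellinger distance. Given a bound on $\Gamma$, a polynomial-time algorithm without a simulator has regret
$$\tilde O\Big(\sqrt{dT(1+\Gamma)\log K}+d\sqrt{T\Gamma}\Big)$$
with high probability against the optimal, generally nonlinear, policy. Here $d$ is the dimension and $K$ is the number of actions. We prove a lower bound that matches the first term, so that for unrestricted $K$ the minimax regret is $\tilde\Theta(\min\{T,d\sqrt{T(1+\Gamma)}\})$. For $\alpha$-Hölder drift the minimax rate is $T^{\max\{1/2,\,1-\alpha\}}$. Thus a population may wander like a Brownian motion at only a logarithmic cost, and any rougher drift costs a polynomial factor. The guarantee extends to contexts that are both drifting and dependent.

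## 1 Introduction

In a contextual bandit problem, a learner is shown a context, picks an action, and sees the loss of that action only. The context usually describes an individual from some population, such as a patient or a customer. Over a long horizon, both the effect of the actions and the population itself can be expected to change.

The adversarial linear model of Neu and Olkhovskaya [2020] allows the first kind of change and forbids the second: the loss vectors are arbitrary, while the contexts are i.i.d. With a simulator for the contexts, expected regret $\tilde O(\sqrt{dT\log K})$ is attainable [Dai et al., 2023]. Without one, polynomial-time algorithms attain $\tilde O(d^2\sqrt T)$ [Liu et al., 2023] and $\tilde O(\sqrt{d^3T\log K})$ [Van Erven et al., 2025].

Phoelich, Olkhovskaya and Van Erven [2026] proved high-probability bounds in this model and asked how far the i.i.d. assumption can be relaxed. It cannot be dropped, since adversarial contexts force linear regret. For independent contexts with laws $P_t$ they obtain
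$$\tilde O\big(d^3\sqrt{T\log K}+d^{5/2}V\big),\qquad V=\min_Q\sum_t\|P_t-Q\|_1 .$$
This covers a population that stays close to one distribution. It does not cover one that moves. A single change halfway through, or a steady drift of constant total size, already gives $V=\Theta(T)$. The difficulty is visible in their Proposition 2: under drift the optimal policy is nonlinear and depends on all the unknown densities. Their analysis replaces it by a linear policy, at a price of order $V$.

**Main Contributions** We compete with the nonlinear optimal policy directly, and identify the Hellinger quadratic variation $\Gamma$ as the price of drift.

- We give a polynomial-time algorithm with high-probability regret $\tilde O(\sqrt{dT(1+\Gamma)\log K}+d\sqrt{T\Gamma})$ (Theorem 1). In both examples above, $\Gamma=O(1)$.
- We prove a lower bound of order $\sqrt{dT(1+\Gamma)\log K}$ (Theorem 2). Up to logarithms, the dependence on $T$ and $\Gamma$ is always optimal. The dependence on all parameters is optimal when $\log K\asymp d$, and also when $\Gamma\lesssim(\log K)/d$.
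- Regret $\tilde O(\sqrt T)$ is achievable under Hölder drift if and only if the exponent is at least $1/2$ (Theorem 3). The Hellinger distance cannot be replaced by total variation in the definition of $\Gamma$ (Proposition 4).
- Drift and dependence can occur together, at the cost of the square root of the mixing time (Theorem 5).

**Approach** Following Neu and Olkhovskaya [2020], we imagine a separate learner at each context $\mathcal A$. Under drift, its regret in round $t$ counts with weight $f_t(\mathcal A)$, the density of $P_t$. These weights are never observed, so we bound the weighted regret for all weight sequences at once. There are two obstacles.

First, old contexts are misleading, so losses must be estimated from very short windows. Least squares on a window is essentially unbiased when the order of the contexts is random, and a change of measure converts drift into a squared Hellinger cost. Each context selects its own window length by doubling.

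Second, the weights are rough. A fixed-share analysis pays for their total variation, which gives $T^{3/4}$ for Brownian drift. Strongly adaptive algorithms would do better, but they do not exist under bandit feedback [Daniely et al., 2015]. We instead average two learners. A slow, optimistic *explorer* collects all the data. A fast, pessimistic *exploiter* competes on every interval with every action and with the explorer. A three-term identity, (6) below, assigns a constant weight to the explorer and all the roughness to the exploiter. The explorer's optimism pays for the exploiter's variance.

**Related Work** For adversarial linear MDPs with fixed transitions, Kulkarni et al. [2026] and Levy et al. [2026] estimate losses from short blocks of data. The latter obtain $\tilde O(d^{7/4}\sqrt T)$ with high probability at constant horizon. Our estimator is in the same spirit. Work on non-stationary contextual bandits either limits the variation of the losses as well [Luo et al., 2018, Chen et al., 2019] or keeps the reward function fixed [Suk and Kpotufe, 2021].

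Several ingredients come from earlier work:

- optimistic bonuses [Auer et al., 2002] and fixed share [Herbster and Warmuth, 1998];
- collecting data from a frozen snapshot of a slowly moving policy [Schneider and Zimmert, 2023];
- pessimism for off-policy online learning [Gabbianelli et al., 2023];
- second-order aggregation over many learning rates [Gaillard et al., 2014, Koolen and Van Erven, 2015].

Multi-scale measures of comparator variation appear in full-information dynamic regret [Zhang et al., 2023, Jacobsen and Orabona, 2024].

## 2 Main Results

After fixing the setting, we state the bounds for independent contexts, the phase transition, and the extension to dependent contexts. All lower bounds are proved in Appendix D.

### 2.1 General Setting

Let $T,K\ge2$. A context is a set $\mathcal A$ of at most $K$ vectors in the unit ball of $\mathbb R^d$, and $\mathcal X$ is the family of possible contexts. The loss vectors $\theta_1,\dots,\theta_T$ are fixed in advance. They satisfy $\|\theta_t\|_2\le\sqrt d$ and $\langle a,\theta_t\rangle\in[0,1]$ for all $t$ and all $a\in\mathcal A\in\mathcal X$.

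In round $t$ the learner sees $\mathcal A_t\sim P_t$, plays $a_t\in\mathcal A_t$, and observes $\ell_t=\langle a_t,\theta_t\rangle$. The laws $P_t$ are fixed and unknown. Except in Section 2.4, the contexts are independent.

A policy $\pi$ is any measurable map from contexts to distributions $\pi(\cdot|\mathcal A)$ on $\mathcal A$. Writing $\pi(\mathcal A)$ for the mean action,
$$\mathrm{Reg}_T(\pi)=\sum_{t=1}^T\langle a_t-\pi(\mathcal A_t),\theta_t\rangle .$$
Let $f_t$ be the density of $P_t$ with respect to $\mu=\sum_tP_t$. The policy with the least expected loss is
$$\pi^*(\mathcal A)=\arg\min_{a\in\mathcal A}\Big\langle a,\sum_tf_t(\mathcal A)\theta_t\Big\rangle .$$

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. For $\delta\in(0,1)$ we put $\Lambda=\lceil10\ln(2T/\delta)\rceil$ and $\Lambda_K=\Lambda+\ln K$. Note that $\Lambda\ge\max\{14,\log_2T+2\}$. The notation $\tilde O$ hides powers of $\Lambda$ only.

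### 2.2 Independent, Drifting Contexts

The *quadratic variation* of a finite sequence $x$ in a metric space is
$$[x]=\max_{k,\ t_0<\dots<t_k}\ \sum_{i=1}^k\mathrm{dist}(x_{t_{i-1}},x_{t_i})^2 .$$
We write $[x]_I$ for its restriction to an interval $I$. For disjoint intervals, $\sum_I[x]_I\le[x]$. Using the Hellinger distance, $H^2(P_s,P_t)=\int(\sqrt{f_s}-\sqrt{f_t})^2d\mu$, we define
$$\Gamma=[(P_1,\dots,P_T)].$$

**Theorem 1.** *Suppose $\Gamma\le\bar\Gamma$. For every policy $\pi$, and in particular for $\pi^*$, Algorithm 1 tuned with $\bar\Gamma$ guarantees with probability at least $1-\delta$ that*
$$\mathrm{Reg}_T(\pi)\le C\Lambda^5\Big(\sqrt{dT(1+\bar\Gamma)\ln K}+d\sqrt{T\bar\Gamma}\Big).$$
*It uses $O(T(d^3+Kd^2+K\log T))$ arithmetic operations per round. Without a bound on $\Gamma$, it can be tuned to guarantee $C\Lambda^5(d+\ln K)(1+\Gamma)\sqrt T$.*

**Theorem 2.** *Let $d\ge3$, $2\le K\le2^d$ and $\bar\Gamma\ge0$. For every algorithm there is an instance with $\Gamma\le\bar\Gamma$ and*
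$$\mathbb E\,\mathrm{Reg}_T(\pi^*)\ge c\min\Big\{T,\sqrt{dT(1+\bar\Gamma)\ln K}\Big\}.$$

If $K$ is very large, the learner may keep one action from each cell of a grid of mesh $1/(dT)$. Rounding the comparator to these actions costs at most $1$ in total, and the analysis then applies with $\ln K\le d\ln(3dT)$. For unrestricted $K$, the minimax regret is therefore $\tilde\Theta(\min\{T,d\sqrt{T(1+\bar\Gamma)}\})$.

Since $H^2(P,P')\le\|P-P'\|_1$, the triangle inequality gives
$$\Gamma\le\sum_{t<T}\|P_{t+1}-P_t\|_1,\qquad \Gamma\le4\min_Q\sum_tH^2(P_t,Q).$$
So a drift of path length $\Delta$ costs at most $\sqrt{T\Delta}$, up to factors of $d$ and logarithms, even when $V=\Theta(T)$. The bound of Phoelich et al. [2026] remains better for isolated corrupted rounds, where $\Gamma\asymp V\ll T$.

### 2.3 How Rough Can the Drift Be?

**Theorem 3.** *Fix $d\ge3$, $K\ge2$ and $\alpha\in(0,1]$. Over the instances with $H(P_s,P_t)\le(|t-s|/T)^\alpha$ for all $s,t$, the minimax expected regret against $\pi^*$ is $\tilde\Theta(T^{\max\{1/2,\,1-\alpha\}})$.*

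As an example at the critical exponent, let $\mathcal A_t$ be an injective function of a feature $Z_t\sim N(m_t,1)$. Let $m_t$ be a Gaussian random walk with step variance $1/T$, and condition on its path. Typically $V\asymp T$ and $\Delta\asymp\sqrt T$. However, $H^2(P_s,P_t)\le(m_t-m_s)^2/4$, and with probability at least $1-\delta$ we have $(m_t-m_s)^2\le\Lambda|t-s|/T$ for all $s,t$. Hence $\Gamma\le\Lambda$, and the regret is of order $\sqrt T$ up to logarithms.

The choice of distance matters.

**Proposition 4.** *Let $d=3$, $K=2$, and let $T$ be a cube. For every algorithm there is an instance whose quadratic variation in $\|\cdot\|_1$ is at most $4$, and on which $\mathbb E\,\mathrm{Reg}_T(\pi^*)\ge0.3\,T^{2/3}$.*

### 2.4 Drifting and Dependent Contexts

Now let the contexts form any process that is independent of the learner's randomness. Define $\Gamma$ from the marginals $P_t$, and let
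$$\beta(\kappa)=\max_t\ \mathbb E\sup_S\big|\Pr(\mathcal A_t\in S\mid\mathcal A_1,\dots,\mathcal A_{t-\kappa})-P_t(S)\big| .$$

**Theorem 5.** *Suppose $\Gamma\le\bar\Gamma$ and $\beta(\kappa)\le\delta/(2T)$ for a known $\kappa\le T$. Then $\kappa$ interleaved copies of Algorithm 1 satisfy the first bound of Theorem 1 multiplied by $\sqrt\kappa$.*

For stationary, exponentially mixing contexts, this replaces the factor $\kappa^2d^3$ of Phoelich et al. [2026] by $\sqrt{\kappa d}$. Their algorithm, on the other hand, does not need to know $\kappa$.

## 3 Algorithm

The only tuning parameter is an integer $L\in[1,T]$. The rounds are split into *epochs* of length $L$, the last possibly shorter.

### 3.1 Algorithm description

Every context $\mathcal A\in\mathcal X$ has a *local learner*. This is a deterministic procedure that reads a common list of records. It cuts each epoch $E$ into its own *blocks*, and produces three distributions on $\mathcal A$:

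- a snapshot $\bar p_E$, determined by the records before $E$;
- for each block $B$, an explorer distribution $p_B$ and an exploiter distribution $q_B$, determined by the records before $B$.

Put $M_E(\mathcal A)=\sum_{a\in\mathcal A}\bar p_E(a)\,aa^\top$.

> **Algorithm 1.** In round $t$ of epoch $E$:
> 1. Observe $\mathcal A_t$. Run its local learner on the records of rounds $1,\dots,t-1$. This gives $\bar p_E$, and $p_B,q_B$ for the block $B\ni t$.
> 2. Draw $\xi_t\sim\mathrm{Bernoulli}(1/4)$. If $\xi_t=1$, play $a_t\sim\bar p_E$. Otherwise play $a_t\sim\frac13(2p_B+2q_B-\bar p_E)$.
> 3. Store the record $(\mathcal A_t,\ \xi_t\ell_ta_t)$ and the matrix $M_t=M_E(\mathcal A_t)$.

Inequality (2) below shows that step 2 is well defined. Overall, $a_t\sim\frac12(p_B+q_B)$.

We now describe the local learner of a fixed context $\mathcal A$. For a vector $\nu$ and a function $g$ on $\mathcal A$, we write $\langle\nu,g\rangle=\sum_a\nu(a)g(a)$. The point mass at $a$ is $\mathbf 1_a$, and $\mathrm{clip}_r$ is the projection onto $[-r,r]$.

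### 3.2 Blocks and Loss Estimates

Each epoch starts with nominal block length $1$. A block $B$ has the current nominal length, unless the end of the epoch cuts it short. Let $n=|B|$. At the end of $B$, compute
$$\Sigma_B=\frac{I}{dL^2}+\sum_{t\in B}M_t,\qquad \hat y_B(a)=4n\,a^\top\Sigma_B^{-1}\sum_{t\in B}\xi_t\ell_ta_t,\qquad v_B(a)=n^2a^\top\Sigma_B^{-1}a .$$
Here $\hat y_B(a)$ estimates $y_B(a)=\sum_{t\in B}\langle a,\theta_t\rangle\in[0,n]$.

The block *covers* $\mathcal A$ if $\mathrm{tr}(\Sigma_B^{-1}M_E(\mathcal A))\le1$. If it does not, the nominal length is doubled.

The final estimate $z_B$ and its uncertainty $s_B$ are
$$(z_B(a),s_B(a))=\begin{cases}(0,\ n)&\text{if $a$ is suspended or }n^2+v_B(a)>nL,\\[2pt] \big(\mathrm{clip}_{2L}\,\hat y_B(a),\ (n^2+v_B(a))/L\big)&\text{otherwise.}\end{cases}$$
An action $a$ is *suspended* if the sum of $z_{B'}(a)$ over the earlier blocks of the epoch exceeds $12\Lambda L$ in absolute value. It then stays suspended until the epoch ends. In all cases,
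$$|z_B|\le2L,\qquad n^2/L\le s_B\le n.\tag{1}$$

### 3.3 The Explorer

Let $\eta=1/(40\Lambda L)$. The first snapshot is uniform. In the first block of epoch $E$ we set $p_B=\bar p_E$. After each block we update
$$p(a)\ \propto\ p_B(a)\exp\big(-\eta\,(z_B(a)-16s_B(a))\big).$$
At the end of the epoch, the next snapshot is $(1-1/T)\,p+\mathrm{Unif}(\mathcal A)/T$.

Within an epoch, the partial sums of $z(a)$ are at most $12\Lambda L+2L$ in absolute value, and those of $s(a)$ lie in $[0,L]$. The cumulative exponents of two actions therefore differ by at most $26\Lambda L\eta<\ln2$. Hence
$$\tfrac12\,\bar p_E\le p_B\le2\,\bar p_E.\tag{2}$$

### 3.4 The Exploiter

An *expert* is a pair $j=(\nu,\lambda)$. Its advice $\nu_B$ is either a fixed point mass $\mathbf 1_a$ or the explorer's $p_B$. Its rate is $\lambda\in\{2^{-k}:0\le k\le\lceil\log_2T\rceil\}$. Let $N$ be the number of experts, and let their weights $W_j$ start uniform.

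In a block of length $n$, set $\lambda_B=\lambda\,\mathbb I\{24\lambda n\le1\}$. With the sums running over all experts, the exploiter plays
$$q_B=\frac{\sum_jW_j\lambda_B\nu_B}{\sum_jW_j\lambda_B},\tag{3}$$
or $q_B=p_B$ if the denominator is zero. After the block it computes, for each expert,
$$x=\langle q_B-\nu_B,\ z_B+3s_B\rangle,\qquad U=100L\,\langle q_B+\nu_B,\ s_B\rangle,\qquad b=\lambda_B^2U,$$
$$F_j=\begin{cases}1+\mathrm{clip}_{1/2}(\lambda_Bx)-b&\text{if }b\le1/4,\\ 1/2&\text{otherwise.}\end{cases}$$
With $\bar F=\sum_jW_jF_j$, the update is
$$W_j\leftarrow(1-1/T)\,W_jF_j/\bar F+1/(TN).$$
The exploiter is never restarted.

Running one local learner costs $O(d^3+Kd^2+K\log T)$ operations per record. This gives the running time in Theorem 1.

## 4 Analysis

All the upper bounds follow from Lemma 6, which also allows the comparator to drift.

### 4.1 General regret bound

Let $\boldsymbol\pi=(\pi_1,\dots,\pi_T)$ be a fixed sequence of policies. Let $P_t^{\boldsymbol\pi}$ be the law of $(\mathcal A,u)$ when $\mathcal A\sim P_t$ and $u\sim\pi_t(\cdot|\mathcal A)$. Let $\Gamma_{\boldsymbol\pi}$ be the Hellinger quadratic variation of these laws. For a constant sequence, $\Gamma_{\boldsymbol\pi}=\Gamma$.

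**Lemma 6.** *For every $L$ and $\boldsymbol\pi$, with probability at least $1-\delta$,*
$$\sum_{t=1}^T\langle a_t-\pi_t(\mathcal A_t),\theta_t\rangle\le C\Lambda^5\Big(\frac{dT}{L}+L\,d\,\Gamma+L(1+\Gamma_{\boldsymbol\pi})\ln K\Big).$$

### 4.2 Instantiating the bound

**Independent contexts (Theorem 1).** Let $\Phi=d\bar\Gamma+(1+\bar\Gamma)\ln K$ and $L=\min\{T,\lceil\sqrt{dT/\Phi}\,\rceil\}$. If $d\Phi\ge T$, the claim is trivial. Otherwise $1\le\sqrt{dT/\Phi}\le T/\ln2$, and Lemma 6 gives $C\Lambda^5\sqrt{dT\Phi}$. For the last claim of the theorem, take $L=\lceil\sqrt T\rceil$.

**Hölder drift (upper bound of Theorem 3).** The assumption gives $\Gamma\le\max\{1,T^{1-2\alpha}\}$. Apply Theorem 1 with $\delta=1/T$.

**Dependent contexts (Theorem 5).** Give each residue class modulo $\kappa$ its own copy, run with confidence parameter $\delta/(2\kappa)$. Replace the contexts of one class by independent ones, one at a time. This changes the probability of any event concerning that copy by at most $(T/\kappa)\beta(\kappa)\le\delta/(2\kappa)$.

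Passing to a subsequence does not increase $\Gamma$. So with probability at least $1-\delta$, every copy satisfies Theorem 1 for its own horizon $T_i$. Finally, $\sum_i\sqrt{T_i}\le\sqrt{\kappa T}$.

### 4.3 Proof of Lemma 6

Consider the local learner of a fixed context. For a block $B$ with first round $t_B$, let
$$D_B=\sum_{t\in B}H^2(P_t,P_{t_B}).$$
For a union $I$ of consecutive blocks and a sequence $\nu=(\nu_B)$ of distributions, put
$$D_I=\sum_{B\subseteq I}D_B,\qquad\sigma_I(\nu)=\sum_{B\subseteq I}\langle\nu_B,s_B\rangle .$$
Let $\Gamma_E$ be the quadratic variation of $(P_t)_{t\in E}$, so that $\sum_E\Gamma_E\le\Gamma$. Appendix B proves the following guarantees for the local learner.

**Lemma 7.** *For each epoch $E$ there is a function $k_E:\mathcal X\to[1,L]$, determined by the records before $E$, with*
$$\int\big(\min_{t\in E}f_t\big)\,k_E\,d\mu\le1+4d\ln L.\tag{4}$$
*For every fixed $\mathcal A\in\mathcal X$ and $u\in\mathcal A$, the following hold together with probability at least $1-\delta/(2T)$.*

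*(a) For every epoch $E$,*
$$\sigma_E(p)+LD_E\le C\Lambda\,k_E(\mathcal A)\,(1+L\Gamma_E).$$

*(b) For every union $J$ of consecutive epochs,*
$$\sum_{B\subseteq J}\langle p_B-\mathbf 1_u,y_B\rangle\le-6\sigma_J(\mathbf 1_u)+C\sigma_J(p)+CL(\Lambda\Lambda_K+D_J).$$

*(c) For every union $I$ of consecutive blocks and for $\nu\in\{p,\mathbf 1_u\}$,*
$$\sum_{B\subseteq I}\big(\langle q_B-\nu_B,y_B\rangle+\langle q_B-5\nu_B,s_B\rangle\big)\le C\sqrt{L(\Lambda_K+D_I)\big(\sigma_I(q)+\sigma_I(\nu)\big)}.$$

We also use two deterministic facts, proved in Appendix C.

**Lemma 8.** *Let $g_i\in\mathbb R$ and $D_i,U_i\ge0$ for $i\le m\le T$, and let $G\ge0$. Write $D_I,U_I$ for sums over $I$, and $D,U$ for the totals. Suppose $\sum_{i\in I}g_i\le\sqrt{(G+D_I)U_I}$ for every interval $I$. Then for all $\omega\in[0,2]^m$,*
$$\sum_i\omega_ig_i\le\Lambda\sqrt{\big(G(4+[\omega])+4D\big)U}.$$

**Lemma 9.** *Let $h_1,\dots,h_T$ be densities, with respect to a measure $\rho$, of laws with Hellinger quadratic variation $\Gamma'$. Then*
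$$\int\big[(\sqrt{h_1},\dots,\sqrt{h_T})\big]\,d\rho\le2\Lambda^2\Gamma'.$$

Fix a pair $(\mathcal A,u)$ for which the event of Lemma 7 holds. For $t\in B$, define the local regret
$$r_t(\mathcal A,u)=\sum_{a\in\mathcal A}\tfrac12\big(p_B(a)+q_B(a)\big)\langle a-u,\theta_t\rangle\in[-1,1].$$

**Step 1: weights within a factor of two.** Let $J$ be a union of consecutive epochs, and let $w_t\in[1,2]$ for $t\in J$. We claim that
$$\sum_{t\in J}w_tr_t\le C\Lambda^3\Big(L\ln K\,(1+[w]_J)+\sum_{E\subseteq J}k_E(\mathcal A)(1+L\Gamma_E)\Big).\tag{5}$$

First replace each $w_t$ by $w_B=w_{t_B}$. On block $B$ this costs at most $n\sqrt{[w]_B}\le n^2/L+L[w]_B$. By (1), the total cost is at most $\sigma_J(p)+L[w]_J$.

Next use the identity
$$w_B(p_B+q_B-2\cdot\mathbf 1_u)=2(p_B-\mathbf 1_u)+(2w_B-2)(q_B-\mathbf 1_u)+(2-w_B)(q_B-p_B).\tag{6}$$
The weights $\omega_B=2w_B-2$ for $\nu=\mathbf 1_u$, and $\omega_B=2-w_B$ for $\nu=p$, lie in $[0,2]$. Both have quadratic variation at most $4[w]_J$. In either case, Lemma 7(c), Lemma 8 and $\sqrt{xy}\le(x+y)/2$ give
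$$\sum_{B\subseteq J}\omega_B\big(\langle q_B-\nu_B,y_B\rangle+\langle q_B-5\nu_B,s_B\rangle\big)\le\tfrac12\sigma_J(q)+\tfrac12\sigma_J(\nu)+R,$$
where $R=C\Lambda^2L\big(\Lambda_K(1+[w]_J)+D_J\big)$.

Add the two inequalities. The two weights sum to $w_B\ge1$, so the terms $\langle q_B,s_B\rangle$ on the left absorb $\sigma_J(q)$ on the right. The last two terms of (6), paired with $y_B$ and summed over blocks, are therefore at most
$$11\sigma_J(\mathbf 1_u)+6\sigma_J(p)+2R.$$
By Lemma 7(b), the first term of (6) contributes at most $-12\sigma_J(\mathbf 1_u)+C\sigma_J(p)+CR$.

Thus $\sum_{t\in J}w_tr_t\le C\sigma_J(p)+CR$. Lemma 7(a) and $\Lambda_K\le C\Lambda\ln K$ now give (5).

**Step 2: arbitrary weights.** Let $w_1,\dots,w_T\ge0$. Call an interval *calm* if $\max w\le2\min w$ on it. If an interval $S$ is not calm, then
$$\max_Sw\le(1-2^{-1/2})^{-2}\,[\sqrt w]_S\le12\,[\sqrt w]_S.\tag{7}$$
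The epochs that are not calm therefore contribute at most $12L[\sqrt w]$ to $\sum_tw_tr_t$.

Group the remaining epochs greedily, from left to right, into maximal calm unions $J_1,J_2,\dots$ of consecutive epochs. Let $m_i=\min_{J_i}w$. Unless $J_i$ ends at $T$, adding the next epoch to it gives an interval that is not calm. These enlarged intervals are disjoint for odd $i$, and likewise for even $i$. By (7),
$$\sum_im_i\le w_T+24[\sqrt w].$$

If $m_i=0$, then $w$ vanishes on $J_i$. Otherwise apply (5) to $w/m_i$ and multiply by $m_i$. On $J_i$ we have $|w_s-w_t|\le\sqrt{8m_i}\,|\sqrt{w_s}-\sqrt{w_t}|$, so $m_i[w/m_i]_{J_i}\le8[\sqrt w]_{J_i}$. Summing over $i$ gives
$$\sum_{t=1}^Tw_tr_t\le C\Lambda^3\Big(L\ln K\,\big(w_T+[\sqrt w]\big)+\sum_E\big(\min_Ew\big)k_E(\mathcal A)(1+L\Gamma_E)\Big).\tag{8}$$

**Step 3: integrating over contexts.** Let $\mathcal N$ be the random set of pairs $(\mathcal A,u)$ for which the event of Lemma 7 fails. By Fubini's theorem, $\mathbb E\sum_tP_t^{\boldsymbol\pi}(\mathcal N)\le\delta/2$. So with probability at least $1-\delta/2$, the set $\mathcal N$ contributes at most $1$ to $\sum_t\int r_t\,dP_t^{\boldsymbol\pi}$.

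Outside $\mathcal N$, apply (8) with $w_t=f_t(\mathcal A)\pi_t(u|\mathcal A)$. Sum over $u$ and integrate with respect to $\mu$.

- The term $w_T$ gives at most $1$.
- By Lemma 9, the term $[\sqrt w]$ gives at most $2\Lambda^2\Gamma_{\boldsymbol\pi}$.
- Since $\sum_u\min_Ew\le\min_{t\in E}f_t(\mathcal A)$, inequality (4) bounds the last term by $Cd\Lambda(T/L+L\Gamma)$.

Hence $\sum_t\int r_t\,dP_t^{\boldsymbol\pi}$ obeys the bound of Lemma 6.

Finally, the function $r_t$ is determined before round $t$, and $\mathcal A_t$ is independent of the past. So $\int r_t\,dP_t^{\boldsymbol\pi}$ is the conditional mean of the regret in round $t$. By Azuma's inequality, with probability at least $1-\delta/2$, the regret exceeds the sum of these means by at most $\sqrt{2T\ln(2/\delta)}\le\Lambda(T/L+L)$. ∎

## 5 Conclusion

Learning against adversarial losses does not require the contexts to stay near any fixed distribution. It is enough that their law has small Hellinger quadratic variation, and Brownian regularity is the threshold for $\sqrt T$ regret.

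Three questions remain open. For small $K$, the drift terms in Theorems 1 and 2 differ by a factor $\sqrt{d/\ln K}$. Without a bound on $\Gamma$, we obtain the factor $1+\Gamma$ rather than its square root. Lastly, the shuffling argument uses that neither the losses nor the drift react to the learner.

## A Estimation under Drift

Fix a context $\mathcal A$ and consider its blocks. Each block is determined by the records before it starts. Given those records, the records inside the block are independent, because they are generated by the frozen snapshot.

We write $\mathbb E^\circ_B$ for expectation under the following experiment:

1. Keep the records before $B$.
2. Reassign the $n$ contexts of $B$ to its rounds by a uniformly random permutation.
3. Regenerate the records of $B$ from these contexts.

A quantity is *symmetric* if it depends only on the earlier records and on the unordered contexts of $B$. Symmetric quantities are constants under $\mathbb E_B^\circ$. They include $\Sigma_B$, $v_B$, $s_B$, $y_B$, $p_B$, $q_B$, and any value of $\mathbb E_B^\circ$.

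### A.1 Moments of the Estimates

**Lemma 10.** *For every $a\in\mathcal A$, with the argument $a$ omitted,*
$$|\mathbb E^\circ_Bz_B-y_B|\le2s_B,\qquad\mathbb E_B^\circ(z_B-y_B)^2\le7Ls_B,\qquad\mathbb E_B^\circ z_B^2\le14Ls_B.$$

*Proof.* We drop the index $B$. The case distinction in the definition of $(z,s)$ is symmetric. If $(z,s)=(0,n)$, the claims follow from $0\le y\le n\le L$. So assume the other case, where $Ls=n^2+v$.

*Mean.* Let $\Theta=\sum_{t\in B}\theta_t$ and $\varepsilon=1/(dL^2)$. Given the order of the contexts, $4\xi_t\ell_ta_t$ has mean $M_t\theta_t$. Averaged over the order, $M_t$ has mean $(\Sigma-\varepsilon I)/n$. Hence $\mathbb E^\circ\hat y=y-\varepsilon a^\top\Sigma^{-1}\Theta$. Since $\Sigma\succeq\varepsilon I$ and $\|\Theta\|_2\le n\sqrt d$, we obtain
$$|\mathbb E^\circ\hat y-y|\le\sqrt v/L.$$

*Variance.* Put $\gamma_i=n^2a^\top\Sigma^{-1}M_i\Sigma^{-1}a$ for $i\in B$, so that $\sum_i\gamma_i\le v$. Given the order, the summands of $\hat y$ are independent, and its variance is at most $4\sum_i\gamma_i\le4v$.

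The conditional mean given the order is $\sum_tc(\tau(t),t)$, where $\tau$ is a uniform permutation and $c(i,t)=n\,a^\top\Sigma^{-1}M_i\theta_t$. For $n\ge2$, such a sum has variance at most $\frac1{n-1}\sum_{i,t}c(i,t)^2$ [Hoeffding, 1951]. For $n=1$ its variance is zero. Since $\theta_t^\top M_i\theta_t\le1$, Cauchy–Schwarz gives $c(i,t)^2\le\gamma_i$. This variance is therefore at most $2v$.

Adding the squared bias gives $\mathbb E^\circ(\hat y-y)^2\le7v$.

*Clipping.* Since $y\in[0,L]$, we have $|z-y|\le|\hat y-y|$. This gives the second claim, and also $\mathbb E^\circ z^2\le2n^2+14v$, which is the third. Moreover,
$$|z-\hat y|\le(|\hat y-y|-L)_+\le(\hat y-y)^2/(4L).$$
Using $\sqrt v\le1+v/4$, we conclude that $|\mathbb E^\circ z-y|\le(1+2v)/L\le2s$. ∎

### A.2 Concentration

Call a sequence $(X_B)$ *admissible* if each $X_B$ is a function of the records up to the end of $B$, and if $X_B\le2$ and $\mathbb E^\circ_Be^{X_B}\le1$ always hold.

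The inequality $e^x\le1+x+x^2$ for $|x|\le1$ provides examples. For a constant $c>0$ and symmetric $S_B\ge0$,
$$|Y_B|\le cL,\quad\mathbb E^\circ_BY_B\le cS_B,\quad\mathbb E^\circ_BY_B^2\le c^2LS_B\quad\Longrightarrow\quad\frac{Y_B}{cL}-\frac{2S_B}L\ \text{ is admissible.}\tag{9}$$

**Lemma 11.** *Let $(X_B)$ be admissible. Condition on the records before a round $t$, and suppose that a block starts at $t$. With probability at least $1-e^{-\Lambda}$, every union $I$ of consecutive blocks starting at $t$ satisfies*
$$\sum_{B\subseteq I}X_B\le2\Lambda+8D_I.$$
*Consequently, with probability at least $1-Te^{-\Lambda}$, this holds for all unions of consecutive blocks.*

*Proof.* Condition on the records before a block $B$. Let $\mathbb P$ be the law of its records. Let $\mathbb Q$ be their law if the contexts of $B$ were i.i.d. from $P_{t_B}$.

Under $\mathbb Q$ the contexts are exchangeable, so $\mathbb E_{\mathbb Q}e^{X_B}=\mathbb E_{\mathbb Q}\mathbb E^\circ_Be^{X_B}\le1$. Both laws generate records from contexts in the same way, and $H^2$ is subadditive over products. Hence $H^2(\mathbb P,\mathbb Q)\le D_B$.

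Write $\sqrt{d\mathbb P}=\sqrt{d\mathbb Q}+h$, and let $g=e^{X_B/2}-1\le2$. Then
$$\mathbb E_{\mathbb P}g=\mathbb E_{\mathbb Q}g+2\int gh\sqrt{d\mathbb Q}+\int gh^2\le\mathbb E_{\mathbb Q}\big[g+g^2/2\big]+4\int h^2 .$$
Since $g+g^2/2=(e^{X_B}-1)/2$, the right side is at most $4D_B$.

The running product of $\exp(X_B/2-4D_B)$ is thus a nonnegative supermartingale. Ville's inequality gives the first claim, and a union bound over $t$ gives the second. ∎

## B Proof of Lemma 7

### B.1 Block Lengths

Condition on the records before an epoch $E$, so that the map $M_E$ is fixed. Let $\underline f=\min_{t\in E}f_t$.

Define a random matrix $M'$ as follows. With probability $\int\underline f\,d\mu$, it equals $M_E(\mathcal A')$, where $\mathcal A'$ has density proportional to $\underline f$. Otherwise it is $0$. For independent copies $M'_1,M'_2,\dots$, put
$$\Sigma'_k=\frac I{dL^2}+\sum_{i\le k}M_i',\qquad\phi_k(\mathcal A)=\Pr\big(\mathrm{tr}(\Sigma_k'^{-1}M_E(\mathcal A))>1\big).$$
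Let $k_E(\mathcal A)$ be the least $k\in\{1,\dots,L\}$ with $\phi_k(\mathcal A)\le1/2$, or $L$ if there is none.

By exchangeability, $\mathbb E\,\mathrm{tr}(\Sigma_{k+1}'^{-1}M'_{k+1})\le d/(k+1)$. For $\Sigma\succ0$ and $M\succeq0$ with $\mathrm{tr}(\Sigma^{-1}M)=x$, diagonalizing $\Sigma^{-1/2}M\Sigma^{-1/2}$ shows that $\mathrm{tr}((\Sigma+M)^{-1}M)\ge x/(1+x)$. Markov's inequality therefore gives
$$\int\underline f\,\phi_k\,d\mu\le\frac{2d}{k+1}.$$
It follows that $\int\underline f\,\mathbb I\{k_E>k\}\,d\mu\le4d/(k+1)$ for $1\le k<L$. Summing over $k$ proves (4).

Since $f_t\ge\underline f$, the contexts of $E$ can be coupled with independent copies $M'_t$ so that $M_t\succeq M_t'$. An interval of length $\Lambda k_E(\mathcal A)$ inside $E$ consists of $\Lambda$ independent pieces, each of which covers $\mathcal A$ with probability at least $1/2$. Enlarging an interval preserves coverage.

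So, except with probability $T2^{-\Lambda}$ in total over all epochs, every block of length at least $\Lambda k_E(\mathcal A)$ covers $\mathcal A$. The nominal length $n_E$ of the last block of $E$ then satisfies
$$n_E\le2\Lambda k_E(\mathcal A).\tag{10}$$

### B.2 Proof of Part (a)

Each $D_B$ is at most $|B|$ times the quadratic variation of $(P_t)_{t\in B}$. Hence $D_E\le n_E\Gamma_E$.

We next bound the $\bar p_E$-probability $\psi_E$ of the actions that become suspended in $E$. Fix an action $a$. By Lemma 10 and (1), implication (9) applies to $Y_B=\pm z_B(a)$ with $c=4$ and $S_B=|B|$. Condition on the records before $E$. By Lemma 11, with probability at least $1-2e^{-\Lambda}$, all partial sums of $z_B(a)$ in $E$ are at most $4L(2+2\Lambda+8D_E)$ in absolute value.

If $D_E\le1$, this bound is at most $12\Lambda L$, and $a$ is not suspended. Thus $\mathbb E[\psi_E\,\mathbb I\{D_E\le1\}]\le2e^{-\Lambda}$. By Markov's inequality and a union bound, except with probability $4Te^{-\Lambda}$, every epoch has
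$$L\psi_E\le1+LD_E.$$
When $D_E>1$ this inequality holds trivially.

Now split $\sum_{B\subseteq E}\langle\bar p_E,s_B\rangle$ into three parts.

- Suspended actions contribute at most $L\psi_E$.
- Blocks that do not cover $\mathcal A$ have distinct nominal lengths, so they contribute at most $2n_E$.
- A covering block of length $n$ has $\langle\bar p_E,v_B\rangle\le n^2$. Its unsuspended actions contribute at most $2n^2/L$, which sums to at most $2n_E$.

By (2), $\sigma_E(p)\le2(4n_E+1+LD_E)$. Together with $D_E\le n_E\Gamma_E$ and (10), this proves (a).

### B.3 Proof of Part (b)

Let $g_B=z_B-16s_B$, so that $\eta|g_B|\le1$. One update increases $\ln p(u)$ by at least
$$\eta\langle p_B-\mathbf 1_u,g_B\rangle-\eta^2\langle p_B,g_B^2\rangle.$$
Every snapshot gives $u$ probability at least $1/(KT)$, and the mixing steps lower $\ln p(u)$ by at most $2$ in total. Also $\eta g_B^2\le z_B^2/L+s_B$. Telescoping over $J$ gives
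$$\sum_{B\subseteq J}\langle p_B-\mathbf 1_u,z_B\rangle\le\frac{\ln(KT)+2}\eta+17\sigma_J(p)-16\sigma_J(\mathbf 1_u)+\sum_{B\subseteq J}\frac{\langle p_B,z_B^2\rangle}L .$$

By Lemma 10 and Jensen's inequality, (9) applies in two further cases:

- $Y_B=\langle p_B-\mathbf 1_u,\,y_B-z_B\rangle$, with $c=5$ and $S_B=\langle p_B+\mathbf 1_u,s_B\rangle$;
- $Y_B=\langle p_B,z_B^2\rangle/L\in[0,4L]$, with $c=14$ and $S_B=\langle p_B,s_B\rangle$.

By Lemma 11, except with probability $2Te^{-\Lambda}$, we have for all $J$
$$\sum_{B\subseteq J}\langle p_B-\mathbf 1_u,y_B-z_B\rangle\le10\sigma_J(p)+10\sigma_J(\mathbf 1_u)+CL(\Lambda+D_J),$$
$$\sum_{B\subseteq J}\langle p_B,z_B^2\rangle/L\le28\sigma_J(p)+CL(\Lambda+D_J).$$
Combining the three bounds proves (b).

### B.4 Proof of Part (c)

Consider one block and one expert, in the notation of Section 3.4. By Lemma 10,
$$y_B+s_B\le\mathbb E_B^\circ[z_B+3s_B]\le y_B+5s_B,\qquad\mathbb E_B^\circ(z_B+3s_B)^2\le46Ls_B.$$
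Write $\bar x=\mathbb E_B^\circ x$. Using (1), we obtain
$$\bar x\ge\langle q_B-\nu_B,y_B\rangle+\langle q_B-5\nu_B,s_B\rangle,\qquad|\bar x|\le6n,\qquad\mathbb E_B^\circ x^2\le U,\qquad U\ge200n^2.\tag{11}$$
Put $m=\lambda_B\bar x\in[-1/4,1/4]$. Both $m$ and $b$ are symmetric, and $F_j\in[1/4,3/2]$. We claim that
$$\mathbb E_B^\circ F_j\le1+m,\qquad\mathbb E_B^\circ[1/F_j]\le1-m+12b.\tag{12}$$

If $b>1/4$, then $F_j=1/2$ and both inequalities are immediate. Otherwise, use $|\mathrm{clip}_{1/2}(h)-h|\le h^2/2$. This gives
$$m-\tfrac32b\le\mathbb E_B^\circ[F_j-1]\le m,\qquad\mathbb E_B^\circ(F_j-1)^2\le2b+2b^2\le\tfrac52b .$$
Now (12) follows from $1/F=1-(F-1)+(F-1)^2/F$ and $F_j\ge1/4$.

By (3), the $W$-weighted average of $m$ over the experts is zero. So the first inequality in (12) makes $\ln\bar F$ admissible. The second makes $m-12b-\ln F_j$ admissible, since this quantity is at most $1/4+\ln4\le2$.

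Every weight lies in $[1/(TN),1]$, so the update rule gives
$$\sum_{B\subseteq I}(\ln F_j-\ln\bar F)\le\ln(TN)+2.$$
Apply Lemma 11 to $\ln\bar F$, and to the experts with advice $p$ or $\mathbf 1_u$. Except with probability $(2\log_2T+5)Te^{-\Lambda}$, for all these experts and all $I$,
$$\sum_{B\subseteq I}(m-12b)\le C(\Lambda_K+D_I).$$
In a block with $\lambda_B=0$ we have $24\lambda n>1$, and hence $\lambda\bar x\le144\lambda^2n^2\le\lambda^2U$. Writing $U_I=\sum_{B\subseteq I}U$, we conclude that for every rate $\lambda$,
$$\sum_{B\subseteq I}\bar x\le12\lambda U_I+C(\Lambda_K+D_I)/\lambda .$$

Let $\lambda^*=\sqrt{(\Lambda_K+D_I)/U_I}$. Since $U_I\le200T^2$, we have $\lambda^*\ge1/(15T)$. If $\lambda^*\le1$, some rate in the grid is within a constant factor of $\lambda^*$. If $\lambda^*>1$, then (11) gives $\sum\bar x\le U_I\le\lambda^*U_I$. In both cases,
$$\sum_{B\subseteq I}\bar x\le C\sqrt{(\Lambda_K+D_I)U_I}.$$
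Together with the first inequality in (11), this proves (c).

The failure probabilities in B.1–B.4 add up to at most $9T^22^{-\Lambda}$. Since $2^{-\Lambda}\le(\delta/(2T))^6$, this is less than $\delta/(2T)$. ∎

## C Lemmas on Quadratic Variation

### C.1 Proof of Lemma 8

Halve $\{1,\dots,m\}$ recursively down to singletons. This gives a binary tree of intervals with at most $\Lambda$ levels. For the root, put $c_I=\min\omega$. For any other interval $I$, with parent $I'$, put $c_I=\min_I\omega-\min_{I'}\omega$. Then $c_I\in[0,2]$ and $\omega_i=\sum_{I\ni i}c_I$.

Of two siblings, one has $c_I=0$ and the other has $c_I^2\le[\omega]_{I'}$. On each level, therefore, $\sum_Ic_I^2\le4+[\omega]$. By Cauchy–Schwarz, the contribution of one level is
$$\sum_Ic_I\sum_{i\in I}g_i\le\Big(\sum_Ic_I^2(G+D_I)\Big)^{1/2}U^{1/2}\le\sqrt{\big(G(4+[\omega])+4D\big)U}.$$
Summing over the levels proves the lemma. ∎

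### C.2 Proof of Lemma 9

This is the Rademacher–Menshov argument. Number the rounds from $0$, and let $J=\lceil\log_2T\rceil\le\Lambda$.

Any increment of a real sequence $x$ is a sum of at most $2J$ dyadic increments $x_{(k+1)2^j}-x_{k2^j}$ with $j<J$. Non-overlapping increments use different dyadic increments. By Cauchy–Schwarz,
$$[x]\le2J\sum_{j<J}\sum_k\big(x_{(k+1)2^j}-x_{k2^j}\big)^2 .$$
Take $x_t=\sqrt{h_t}$ and integrate. For each $j$, the inner sum integrates to at most $\Gamma'$. ∎

## D Lower Bounds

In each proof we draw a random instance together with a comparator policy, and bound the average regret from below. Some fixed instance then attains the bound. On that instance, $\pi^*$ is at least as good in expectation as the comparator.

### D.1 Proof of Theorem 2

We repeat the hypercube construction of Dani et al. [2007] on disjoint populations. Put
$$m=\min\{\lfloor\log_2K\rfloor,d-2\},\quad G=\lfloor(d-2)/m\rfloor,\quad S=\min\{T,1+\lfloor\bar\Gamma/2\rfloor\},\quad n=\lfloor T/S\rfloor.$$
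Then $m\ge c\ln K$ and $mG\ge cd$. After the first two coordinates, reserve $G$ groups of $m$ coordinates each.

*Contexts.* Let $\mathcal A_{s,g}$ consist of the vectors $\frac12(1,\ s/S,\ x/\sqrt m)$, where $x\in\{\pm1\}^m$ is placed in group $g$. Split the rounds into $S$ segments of length $n$. In segment $s$, the context is $\mathcal A_{s,g}$ with $g$ uniform. Any leftover rounds keep the last law and have $\theta_t=0$. Thus $\Gamma\le2(S-1)\le\bar\Gamma$.

*Losses.* Draw independent uniform vectors $\zeta_{s,g}\in\{\pm1\}^m$, and let $\epsilon=\min\{\frac12,\frac m4\sqrt{G/n}\}$. In segment $s$, the vector $\theta_t$ starts with $(1,0)$. In each group $g$, independently across groups and rounds, it equals $\sqrt m\,\chi e_i$. Here $i$ is uniform, and $\chi=\pm1$ has conditional mean $-\epsilon\zeta_{s,g,i}$.

Then $\|\theta_t\|_2^2\le d$ and all losses lie in $\{0,1\}$. Action $x$ in the current context has mean loss $\frac12-\frac\epsilon{2m}\langle x,\zeta_{s,g}\rangle\in[\frac14,\frac34]$.

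*Regret.* Flipping one coordinate of $\zeta_{s,g}$ changes this mean by $\epsilon/m$, in an expected number $n/G$ of rounds. The KL divergence between the two laws of the history is at most $\frac{16}3(\epsilon/m)^2\,n/G\le\frac13$.

The current context is independent of the past and of $\zeta$. By Pinsker's inequality, each coordinate of the learner's action therefore differs from that of $\zeta_{s,g}$ with probability at least $1/4$. Each such difference costs $\epsilon/m$. The regret against the policy $\mathcal A_{s,g}\mapsto\zeta_{s,g}$ is thus at least
$$Sn\epsilon/4\ge T\epsilon/8\ge c\min\big\{T,\sqrt{m^2GST}\big\}\ge c\min\Big\{T,\sqrt{dT(1+\bar\Gamma)\ln K}\Big\}.\qquad∎$$

### D.2 Lower Bound of Theorem 3

Theorem 2 with $\bar\Gamma=0$ and two actions gives $c\sqrt T$. It remains to prove the bound $cT^{1-\alpha}$.

Use contexts of the form $\{\frac12(1,\tau,x):x=\pm1\}$, where $\tau\in[0,1]$ is a label, and pad with zeros if $d>3$. With $\theta_t=(1,0,\chi_t)$ and $\chi_t=\pm1$, action $x$ has loss $(1+\chi_tx)/2$.

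Let the labels encode pairs $(i,b)\in\{1,\dots,2T\}\times\{\pm1\}$. Draw independent uniform signs $\zeta_i$ and $\chi_t$. Put $\epsilon=T^{-\alpha}/2$ and
$$P_t(i,b)=\frac{1-\epsilon\,\chi_t\,b\,\zeta_i}{4T}.$$
Then $H^2(P_s,P_t)\le2-2\sqrt{1-\epsilon^2}\le2\epsilon^2$, so the Hölder condition holds.

Given $\zeta$, the past, and the current label $(i,b)$, the sign $\chi_t$ has mean $-\epsilon b\zeta_i$. Each deviation from the policy $x=b\zeta_i$ therefore costs $\epsilon$ in expectation.

With probability at least $1/2$, the index $i$ has not appeared before. In that case $\zeta_i$ is uniform given everything the learner has seen, so the learner deviates with probability $1/2$. The expected regret is at least $\epsilon T/4$. ∎

### D.3 Proof of Proposition 4

Write $T=n^3$ and form $n^2$ segments of length $n$. In segment $s$, with probability $1/n$ the context is a two-action context as in D.2, with a label unique to $s$. Otherwise the context is $\{0\}$. The laws of different segments are at $\|\cdot\|_1$-distance $2/n$, so the quadratic variation in this distance is at most $4$.

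Let $\chi_t$ be constant on each segment, and uniform and independent across segments. Some policy then has zero loss. In each segment, the two-action context appears with probability at least $1-1/e$. At its first appearance the learner has no information about the sign, and its expected loss is $1/2$. The expected regret is therefore at least $\frac12(1-1/e)\,n^2\ge0.3\,T^{2/3}$. ∎
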